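# Random errors make the EM iteration converge in polynomially many steps for integral equations with exponential kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the EM (Richardson–Lucy) iteration for integral equations of the first kind on $[0,1]$ with kernel $u(x)v(y)e^{bxy}$. This class contains Gaussian blurring and the finite Laplace transform. With exact data and $m$ equidistant knots, the number of steps needed can be exponential in $m$. We show that small random errors remove this behaviour.

The data are either $N$ independent events drawn from a positive continuous density, or the values of a positive continuous function at $d$ equidistant nodes, with independent uniform relative errors of size $\varepsilon\le 1/2$. In the second case $N=d/\varepsilon$, and $d\ge(\ln N)^8$ is required. For large $N$ and every $m\ge2$, with probability at least $1-1/N$, the iteration started from the uniform vector comes within $\eta$ of the maximum likelihood solution in $N^Cm^2\ln(2m/\eta^2)$ steps. Here $C$ is an absolute constant. In the asymptotic rate, the order $m^2$ is sharp whenever this solution has mass at an interior knot, and a power of $N$ cannot be avoided. A polynomial bound in the Wasserstein distance follows for the iteration with undiscretized unknown.

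## 1. INTRODUCTION

The recovery of a density $f$ from indirect measurements often leads to an equation

$$\int_0^1k(x,y)f(y)\,dy=g(x),\qquad x\in[0,1],\tag{1.1}$$

with positive $k$ and $g$. A standard method for it is the multiplicative iteration of Richardson [1], Lucy [2], Shepp and Vardi [3] and Kondor [4], which is an EM algorithm in the sense of Dempster, Laird and Rubin [5].

Mülthei and Schorr [6] gave a formula for the local rate of convergence of the discretized iteration. For a Volterra model problem with $m$ knots they found the rate $1-1/m^2$, and they left its size for other kernels open. Their second numerical example shows a striking contrast. When the equation had a positive solution, 21 knots required more than 43 000 steps. When the data admitted no non-negative solution, convergence was comparatively fast. They also pointed out that real data always contain errors. This raises the question whether extreme slowness is a property of the method or only of exact data.

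Later results do not settle this. The iteration converges on every finite grid [7], and the error in the log-likelihood is $O(\ln m/n)$ after $n$ steps [8]. For an ill-posed equation, however, that bound says little about the iterates. The continuous iteration is studied in [9] and [10], and [10] shows that inconsistent data typically have sparse maximizers. Polyanskiy and Wu [11] bounded the number of atoms of the maximizer by $O(\log N)$ for samples from Gaussian and related mixtures.

The closest work is that of Polyanskiy and Sellke [12] on Gaussian mixtures on the real line. For random data they prove that the optimality conditions are almost surely strict, also on a fixed grid, and that an EM algorithm converges locally linearly. Their constants depend on the data in an unquantified way. A non-degeneracy theorem for almost all data in several dimensions is given in [13].

We answer the question for the kernels $u(x)v(y)e^{bxy}$ on $[0,1]^2$. Let $\varrho$ be the rate of convergence on $m$ equidistant knots. Exact data with a positive discrete solution give $1-\varrho\le(c/m)^{2m-2}$. For the two kinds of random data defined in section 2, with a large size parameter $N$, we prove that

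$$1-\varrho\ \ge\ N^{-C}m^{-2}$$

with probability at least $1-1/N$. A corresponding estimate holds from the first step and for every positive starting vector. Conversely, $1-\varrho\le c\,m^{-2}$ as soon as the maximizer has mass at an interior knot. Thus, with noisy data, these severely ill-posed equations show the same dependence on $m$ as the Volterra model problem. Solvability of (1.1) is not assumed. The results concern convergence to the maximum likelihood solution, which need not be close to a solution of the unperturbed equation.

This is a smoothed analysis in the sense of Spielman and Teng [14]. Only the right-hand side is perturbed, so the matrix keeps its extremely small singular values. We must show that the random support of the maximizer, whose size may grow with $N$, selects a well-conditioned set of columns, and that all Kuhn–Tucker inequalities hold with a margin.

The main tool is a density estimate, theorem 2. It rests on the observation that the monotonicity of the Kuhn–Tucker conditions survives division by a polynomial vanishing at two adjacent knots. The sign property of such polynomials is familiar from cyclic polytopes, and we parametrize monotone sets as Minty [15] did. Bounding the support by counting zeros is an idea from [11]. That atoms occupy one or two adjacent knots of a fine grid is known, under non-degeneracy conditions, from [16] and [12].

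Section 2 describes the method and the data, and section 3 deals with exact data. Sections 4 to 6 investigate the maximizer for random data. Convergence is treated in section 7 for the discrete case and in section 8 for the continuous case.

## 2. THE ITERATIVE METHOD

We assume throughout:

(α) $k(x,y)=u(x)v(y)e^{bxy}$ with positive $u,v\in C[0,1]$ and real $b\neq0$;

(β) $g\in C[0,1]$ and $0<g_-\le g\le g_+$.

The Gaussian kernel $\exp(-(x-y)^2/2s^2)$ corresponds to $b=s^{-2}$. The data form a measure $\tilde\gamma$ of one of two types, each with a reference measure $\nu$.

**(E) Events.** The function $g$ is a probability density, $X_1,\dots,X_N$ are independent with density $g$, and
$$\tilde\gamma=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad \nu=u(x)\,dx .$$

**(Q) Quadrature values.** The variables $\zeta_1,\dots,\zeta_d$ are independent and uniform on $[-1,1]$, $0<\varepsilon\le1/2$, and
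$$\tilde\gamma=\frac1d\sum_{i=1}^d g(i/d)(1+\varepsilon\zeta_i)\,\delta_{i/d},\qquad \nu=\frac1d\sum_{i=1}^d u(i/d)\,\delta_{i/d}.$$
Here we set $N:=d/\varepsilon$ and require $d\ge(\ln N)^8$.

Scaling the data only scales the iterates, so we use the probability measure $\gamma$ proportional to $\tilde\gamma$. Integrals over $x$ are written $\langle\cdot,\cdot\rangle$. Put $e_y(x):=e^{bxy}$ and $a(y):=\langle\nu,e_y\rangle$, and replace the unknown $f$ by $p:=vaf$. For a probability measure $p$ on $[0,1]$ define

$$F_p:=\int\frac{e_y}{a(y)}\,dp(y),\qquad T(p)(y):=\frac{\langle\gamma,e_y/F_p\rangle}{a(y)},\qquad \Lambda(p):=\langle\gamma,\ln F_p\rangle .$$

The iteration is

$$p^{n+1}=G(p^n),\qquad G(p):=T(p)\,p .\tag{2.1}$$

Until section 8, $p$ is a probability vector on the knots $y_j=jh$, $j=1,\dots,m$, where $h=1/m$ and $m\ge2$. A subscript $j$ means evaluation at $y=y_j$. For (Q) with $d=m$, (2.1) is the scheme (5.1) of [6] with the rectangular rule.

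Let $\hat p$ maximize $\Lambda$ among these vectors, and set

$$S:=\{j:\hat p_j>0\},\quad \mu_j:=\frac{\hat p_j}{a_j},\quad F:=\sum_j\mu_je_j,\quad \chi:=\nu-\frac{\gamma}{F},\quad \psi(y):=\langle\chi,e_y\rangle .$$

Then $\psi=a\,(1-T(\hat p))$, and the Kuhn–Tucker conditions read

$$\mu_j\ge0,\qquad\psi_j\ge0,\qquad\mu_j\psi_j=0 .\tag{2.2}$$

By strict concavity of the logarithm, all maximizers give the same $F$ on the support of $\gamma$, and hence the same $\chi$ and $\psi$.

With $H_{ij}:=\langle\gamma,e_ie_j/F^2\rangle/(a_ia_j)$ we have $G'(\hat p)=\operatorname{diag}(T(\hat p)_j)-\operatorname{diag}(\hat p_j)H$. As in theorem 12 of [6], its spectral radius $\varrho$, the rate of convergence, satisfies

$$1-\varrho=\min\Big\{\lambda_1,\ \min_{j\notin S}\frac{\psi_j}{a_j}\Big\},\qquad \lambda_1=\min_{0\ne z\in\mathbb R^S}\frac{z^THz}{\sum_{s\in S}z_s^2/\hat p_s}.\tag{2.3}$$

The letter $c$ denotes large constants depending only on $u,b,g_-,g_+$, and $C$ denotes absolute constants. Both may change from line to line. The maximum norm on $[0,1]$ is $\|\cdot\|$.

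The functions $a$ and $F_p$ lie between $1/c$ and $c$. Their first two derivatives, and the total variation of $\chi$, are bounded by $c$. Hence

$$|\psi^{(n)}(z)|\le c|b|^n\qquad\text{for } z\in\mathbb C,\ |z|\le1 .\tag{2.4}$$

Since $|b|^n/n!\le c$, the divided differences of $\psi$ and of $y\mapsto e_y(x)$ at points of $[0,1]$ are bounded by $c$, whatever their order.

The following inequalities are well known; see [5], [6], [7].

**Lemma 1:** For probability measures $p,p'$ on $[0,1]$,
$$\int\ln T(p)\,dG(p')\ge\Lambda(p')-\Lambda(p),\qquad\Lambda(G(p))\ge\Lambda(p).$$

**Proof:** The quotient $T(p)(y)/T(p')(y)$ is the mean of $F_{p'}/F_p$ under the probability measure proportional to $e_y\gamma/F_{p'}$. The mixture of these measures with respect to $G(p')$ is $\gamma$. The first inequality now follows from Jensen's inequality and from $\int T(p')\ln T(p')\,dp'\ge0$.

Similarly, $F_{G(p)}(x)/F_p(x)$ is a mean of $T(p)$, and Jensen's inequality gives $\Lambda(G(p))-\Lambda(p)\ge\int T(p)\ln T(p)\,dp\ge0$. ∎

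## 3. THE CASE OF EXACT DATA

The exact data belonging to a probability vector $p^*$ are $\gamma=F_{p^*}\nu$. They correspond to $g=uF_{p^*}$, which satisfies (β) with bounds independent of $m$. If $\nu$ is discrete, we suppose in this section that $d\ge m$. Then $p^*$ is the only maximizer, since a non-trivial sum of $m$ real exponentials has fewer than $m$ real zeros.

**Theorem 1:** For exact data the following hold.

i) If all components of $p^*$ are positive, then $1-\varrho\le(c/m)^{2m-2}$.

ii) Let $m\ge c$ be even, $p_j^*=(1+\frac12(-1)^j)/m$ and $p^0_j=1/m$. Then $\|p^n-p^*\|_1\ge1/12$ for all $n\le e^{m/c}$.

**Proof:** i) Insert $z_j=(-1)^j\binom{m-1}{j-1}a_j$ into (2.3). The denominator is at least $1/c$, and
$$\Big|\sum_jz_je_j(x)/a_j\Big|=e^{bhx}|1-e^{bhx}|^{m-1}\le(ch)^{m-1}.$$

ii) The functions $\ln T(p)$ are holomorphic and uniformly bounded in a fixed complex neighbourhood of $[0,1]$. By Bernstein's approximation theorem, each lies within $ce^{-m/c}$ of a polynomial of degree at most $m/2-1$. Summing over the steps and enlarging $c$, we find for $n\le e^{m/c}$ such a polynomial $P$ with
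$$|\ln(mp_j^n)-P(y_j)|<1/10\quad\text{for all } j.$$
We may assume that $P$ vanishes at no knot.

On at least $m/2$ of the $m-1$ pairs of adjacent knots, $P$ takes the same sign twice. Each such pair contains an index with $|p_j^n-p_j^*|>1/(3m)$: the odd index if the sign is positive, the even one otherwise. This gives at least $m/4$ different indices. ∎

## 4. FIRST PROPERTIES OF THE MAXIMIZER FOR RANDOM DATA

From now on the data are of type (E) or (Q), and $N\ge N_0(u,b,g_-,g_+)$ is sufficiently large. We write $X\lesssim Y$ for $X\le N^CY$. No constant depends on $m$.

Let $L$ be the least integer with $L^{L/2}\ge N^3$, and put

$$K:=36L,\qquad M:=K^7,\qquad\theta:=(32L)^{-8L}.$$

Then $K\to\infty$ and $K=O(\ln N/\ln\ln N)$, so that $d\ge M$ in case (Q). We shall use repeatedly that

$$c\le K,\qquad K^{CK}\lesssim1,\qquad \theta K^C\to0,\qquad K^C/N\to0 .$$

Let $D:=b^{-1}d/dx$, so that $De_y=ye_y$. Let $\mathcal E_n$ be the set of real functions annihilated by some operator $(D-z_1)\cdots(D-z_n)$ with $z_i\in[0,1]$, not necessarily distinct. Markov inequalities for exponential sums are classical [17]. We prove the version needed here.

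**Lemma 2:**

i) If $n\ge c$ and $\varphi\in\mathcal E_n$, then $\|\varphi'\|\le70n^2\|\varphi\|$. Consequently $\|Q(D)\varphi\|\le(cn^2)^{\deg Q}\|\varphi\|$ for every monic polynomial $Q$ whose zeros lie in $[0,1]$.

ii) If $\varphi\in\mathcal E_{8L}$, there is a polynomial $P$ of degree less than $K-4$ with $\|\varphi-P\|_{C^1}\le\theta\|\varphi\|$.

**Proof:** Let $\varphi\in\mathcal E_n$ and $Y:=\max_{i<n}|D^i\varphi(0)|$. By Newton's interpolation formula, the coefficients of the remainder of $z^l$ modulo $\prod(z-z_i)$ have absolute sum at most $\sum_i\binom li2^i=3^l$. Hence $|D^l\varphi(0)|\le3^lY$ for all $l$.

Let $\ell\ge4n$, and let $P$ be the Taylor polynomial of $\varphi$ at $0$ of degree $\ell-1$. Then $\|\varphi-P\|_{C^1}\le c^\ell Y/\ell!$. Markov's inequality $\|P'\|\le2\ell^2\|P\|$, applied repeatedly, gives $Y\le(c\ell^2)^n\|P\|\le c^\ell\ell^{\ell/2}\|P\|$. For large $\ell$ it follows that
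$$\|P\|\le2\|\varphi\|,\qquad\|\varphi-P\|_{C^1}\le\ell^{-\ell/4}\|\varphi\| .$$
For (i) take $\ell=4n$, use Markov's inequality again, and note that $D-z$ maps $\mathcal E_n$ into itself. For (ii) take $\ell=32L$. ∎

Divide $[0,1]$ into $M$ equal intervals, called *cells*. We call the data *regular* if

(R1) every cell has $\gamma$-mass at least $g_-/(6g_+M)$;

(R2) $\psi$ has fewer than $4L$ zeros in $[0,1]$.

By lemma 2, a function $\varphi\in\mathcal E_K$ satisfies $|\varphi|\ge\|\varphi\|/2$ on an interval of length $1/(140K^2)$. Thus (R1) implies

$$\|\varphi\|^2\le cK^2\langle\gamma,\varphi^2\rangle\qquad\text{for }\varphi\in\mathcal E_K .\tag{4.1}$$

For regular data $|S|<4L$, by (2.2). Moreover, $\hat p$ is unique, as one sees by applying (4.1) to the difference of two functions $F$.

**Lemma 3:** The data are regular with probability at least $1-1/(2N)$.

**Proof:** Condition (R1) always holds in case (Q). In case (E) it fails with probability at most $Me^{-N/(cM)}$, by Chernoff's bound.

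Suppose that $\psi$ has $4L$ zeros in $[0,1]$. The remainder formula of interpolation and (2.4) give $|\psi(z)|\le c^L/(4L)!$ for $|z|\le1$. By Cauchy's estimate,
$$|\langle\chi,x^l\rangle|=|b^{-l}\psi^{(l)}(0)|\le c^L/(2L)!\qquad\text{for } l\le2L .$$

Let $P$ be the orthogonal polynomial of degree $L$ for $\nu$, normalized by $\|P\|=1$. It does not depend on the random data, and its coefficients have absolute sum at most $c^L$. The Taylor polynomial $F_L$ of $F$ of degree $L-1$ has coefficients of absolute sum at most $c$, and $\|F-F_L\|\le c^L/L!$. Since $\gamma=F\,(\nu-\chi)$ and $\langle\nu,F_LP\rangle=0$,
$$\langle\gamma,P\rangle=\langle\nu-\chi,(F-F_L)P\rangle-\langle\chi,F_LP\rangle .$$
Therefore

$$|\langle\tilde\gamma,P\rangle|\le c^L/L!\le L^{-L/2}\le N^{-3}.\tag{4.2}$$

By Markov's inequality, $|P|\ge1/2$ on some cell. In case (Q), fix all errors except the one at a node of this cell. Then (4.2) has conditional probability at most $cN^{-2}$.

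Since $P$ has a zero in $[0,1]$, we have $\|P'\|\ge1$, so also $|P'|\ge1/2$ on some cell. In case (E), fix the cell of every event, and suppose that (R1) holds. Fix all positions except that of one event in this cell, whose density is then at most $cM$. Now (4.2) has conditional probability at most $cMN^{-2}$. ∎

In lemma 4 and in the proof of theorem 2 we also admit data measures of total mass between $1/c$ and $c$. When $\gamma$ is scaled, $\mu$ and $F$ are scaled with it, while $S$, $\chi$, $\psi$ and regularity are unchanged. Let $\|\cdot\|_*$ be the norm dual to that of $C^1[0,1]$.

**Lemma 4:** Let $\gamma,\gamma'$ be regular, and write $\delta\gamma=\gamma-\gamma'$, $\delta F=F-F'$, and so on. Then
$$\|\delta F\|+\|\delta\chi\|_*\le cK^4\|\delta\gamma\|_* .$$

**Proof:** From (2.2) and the definition of $\chi$,

$$\delta\mu_j\,\delta\psi_j\le0\quad\text{for every } j,\qquad\qquad\delta\chi=\frac{\delta F}{FF'}\,\gamma'-\frac{\delta\gamma}{F}.\tag{4.3}$$

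Summation over $j$ gives $\langle\delta\chi,\delta F\rangle\le0$, that is,
$$\langle\gamma',(\delta F)^2/(FF')\rangle\le\langle\delta\gamma,\delta F/F\rangle .$$
We have $\delta F\in\mathcal E_{8L}$. By (4.1) the left side is at least $\|\delta F\|^2/(cK^2)$. By lemma 2 the right side is at most $cK^2\|\delta F\|\,\|\delta\gamma\|_*$. This bounds $\delta F$, and (4.3) then bounds $\delta\chi$. ∎

## 5. A DENSITY ESTIMATE

For an index $j$ and a set $B$ of indices, put

$$\omega_j:=\prod_{r\in S\setminus\{j\}}|y_j-y_r|,\qquad\Delta(B):=\prod_{i,j\in B,\ i<j}(y_j-y_i).$$

Empty products equal 1, as does the volume of $\mathbb R^\emptyset$.

**Theorem 2:** Let $B$ consist of two or four consecutive indices, and let $B=B_0\cup B_1$ be a partition. Let $\tau_s>0$ for $s\in B_1$, and let $\Xi\subset\mathbb R^{B_0}$ be a Borel set. Let $\mathcal A$ be the event that the data are regular and
$$S\cap B=B_1,\qquad\mu_s\le\tau_s\ \ (s\in B_1),\qquad(\psi_j)_{j\in B_0}\in\Xi .$$
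Then

$$\mathbb E\,[W1_{\mathcal A}]\lesssim\operatorname{vol}(\Xi)\prod_{s\in B_1}\tau_s,\qquad\text{where}\quad W:=\Delta(B_0)\,\Delta(B_1)\,\frac{\prod_{j\in B_0}\omega_j}{\prod_{s\in B_1}\omega_s}.$$

**Proof:** We reduce the randomness to a $K$-dimensional cube and apply the coarea formula there. Put
$$q(y):=\prod_{j\in B}(y-y_j),\qquad K':=K-|B|,\qquad V:=\ker\big(D^{K'}q(D)\big).$$
Since $B$ is a block of even length, $q(y_j)>0$ for all $j\notin B$. The space $V\subset\mathcal E_K$ has dimension $K$. It contains the $e_j$ with $j\in B$ and the polynomials of degree less than $K'$.

*a) Reduction to a cube.* In case (Q), mark one node in each cell and condition on the errors at the unmarked nodes. In case (E), condition on the cell of every event, mark the event of lowest index in each cell, and condition on the positions of the unmarked events.

If no regular data are compatible with the conditioning, the conditional expectation is zero. Otherwise fix regular compatible data $\tilde\gamma^\circ$, with corresponding function $F^\circ$. All compatible data satisfy $\|\tilde\gamma-\tilde\gamma^\circ\|_*\le cM/N$. For the regular ones, lemmas 4 and 2 give

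$$\|F-F^\circ\|_{C^1}\le K^C/N .\tag{5.1}$$

By lemma 2, every $w$ in the space $V/F^\circ:=\{\varphi/F^\circ:\varphi\in V\}$ satisfies

$$\|w'\|\le cK^2\|w\|,\qquad\|w''\|\le cK^4\|w\| .\tag{5.2}$$

We use Fekete points. Every $n$-dimensional subspace of $C[0,1]$ has $n$ interpolation points whose Lagrange functions have norm 1. They are obtained by maximizing the modulus of the interpolation determinant.

In case (Q), choose such points and Lagrange functions $w_1,\dots,w_K$ for $V/F^\circ$. By (5.2) the points lie in different cells. Let $\bar x_l$ be the marked node in the $l$-th of these cells, and write its error variable as $2\xi_l-1$. Put
$$\gamma_\xi:=\tilde\gamma,\qquad\sigma:=2/N,\qquad\varphi_l:=F^\circ w_l/g(\bar x_l).$$
Then $\partial_l\langle\gamma_\xi,w\rangle=\sigma g(\bar x_l)w(\bar x_l)$.

In case (E), consider the $w\in V/F^\circ$ with $\langle\tilde\gamma^\circ,w\rangle=0$. They form a space of dimension $K-1$, because $V/F^\circ$ contains the positive function $w_*:=e_j/F^\circ$ for a fixed $j\in B$. Each of them has a zero, so $\|w\|\le\|w'\|$. Choose Fekete points $x_1^\circ,\dots,x_{K-1}^\circ$ for the space of their derivatives, with Lagrange functions $w_1',\dots,w_{K-1}'$. Set
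$$w_K:=\Big(w_*-\sum_{l<K}w_*'(x_l^\circ)w_l\Big)\Big/\langle\tilde\gamma^\circ,w_*\rangle,\qquad\varphi_l:=F^\circ w_l\quad(l\le K).$$
By (5.2) the points again lie in different cells. Let $\xi_l\in(0,1)$ be the relative position, within its cell, of the marked event $\bar X_l$ in the cell of $x_l^\circ$. Add an independent uniform variable $\xi_K$, and put
$$\sigma:=1/(NM),\qquad\gamma_\xi:=(1+\sigma\xi_K)\tilde\gamma .$$
Then $\partial_l\langle\gamma_\xi,w\rangle=\sigma(1+\sigma\xi_K)w'(\bar X_l)$ for $l<K$, and $\partial_K\langle\gamma_\xi,w\rangle=\sigma\langle\tilde\gamma,w\rangle$.

In both cases we also condition on the remaining marked variables. Then $\xi\in(0,1)^K$ has density at most $c^K$, and

$$\|\varphi_l\|\le cK,\qquad\|\gamma_\xi-\gamma_{\xi'}\|_*\le cK\sigma|\xi-\xi'| .\tag{5.3}$$

Let $F$ belong to any regular point of the cube, and keep it fixed in the following differentiation. We claim that, in the spectral norm,

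$$\|Z(\xi)-I\|_2\le\tfrac14\quad\text{for all }\xi\in(0,1)^K,\qquad Z_{li}(\xi):=\sigma^{-1}\partial_i\langle\gamma_\xi,\varphi_l/F\rangle .\tag{5.4}$$

Indeed, cells have length $K^{-7}$. Hence (5.1) and (5.2) bound every entry of $Z-I$ by $cK^{-2}+K^C/N$. In particular, the $\varphi_l$ form a basis of $V$.

For regular $\xi$, define
$$\Phi(\xi):=\big((\mu_s)_{s\in B_1},(\psi_j)_{j\in B_0}\big),$$
computed from $\gamma_\xi$. Let $\Xi':=\prod_{s\in B_1}[0,c\tau_s]\times\Xi$, where $c$ allows for the total mass of $\gamma_\xi$. Let $\mathcal Z$ be the set of regular $\xi$ with $S\cap B=B_1$ and $\Phi(\xi)\in\Xi'$. It suffices to prove

$$\int_{\mathcal Z}W\,d\xi\lesssim\operatorname{vol}(\Xi').\tag{5.5}$$

*b) The level sets of $\Phi$ are small.* We show that their $K'$-dimensional Hausdorff measure satisfies

$$\mathcal H^{K'}(\mathcal Z\cap\Phi^{-1}(t))\lesssim1\qquad\text{for all } t .\tag{5.6}$$

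Let $\mathcal G\varphi$ be the solution of $q(D)w=\varphi$ with zero initial values at $x=0$. The operator $\mathcal G$ maps $L^2[0,1]$ into $C^1[0,1]$ with norm at most $c$. Let $P_l$, $0\le l<K'$, be the orthonormal Legendre polynomials of $[0,1]$, and let $\Pi$ be the orthogonal projection onto their span. Define vectors in $\mathbb R^{K'}$ by
$$A_l(\xi):=\int_0^1FP_l\,dx,\qquad R_l(\xi):=\langle\chi,\mathcal GP_l\rangle,\qquad\Psi:=A-R .$$

Take two points of one level set, with differences denoted as in lemma 4. That lemma and (5.3) give

$$\|\delta F\|+\|\delta\chi\|_*+|\delta\Psi|\le K^C\sigma|\delta\xi| .\tag{5.7}$$

We have $\delta\mu_j=\delta\psi_j=0$ for all $j\in B$. Hence $\delta\chi$ annihilates $\ker q(D)$, which is spanned by these $e_j$. For $j\notin B$, the function $\mathcal Ge_j-e_j/q(y_j)$ lies in this kernel. The termwise inequalities in (4.3) therefore yield

$$\langle\delta\chi,\mathcal G\,\delta F\rangle=\sum_{j\notin B}\frac{\delta\mu_j\,\delta\psi_j}{q(y_j)}\le0 .\tag{5.8}$$

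By lemma 2(ii), $\|(I-\Pi)\delta F\|_{L^2}\le\theta\|\delta F\|$. Combining this with (5.7) and (5.8), we obtain

$$\delta A\cdot\delta R=\langle\delta\chi,\mathcal G\Pi\,\delta F\rangle\le\theta K^C\sigma^2|\delta\xi|^2.\tag{5.9}$$

Next we bound $\delta\xi$ in terms of $\delta A$ and $\delta R$. Polynomials of degree less than $K$ satisfy $\|P\|\le K\|P\|_{L^2}$. With lemma 2(ii) this gives $\|\delta F\|\le2K|\delta A|$. The function $q(D)\varphi_l$ is a polynomial of degree less than $K'$ and of norm at most $K^C$. Hence
$$|\langle\delta\chi,\varphi_l\rangle|=|\langle\delta\chi,\mathcal Gq(D)\varphi_l\rangle|\le K^C|\delta R| .$$
By (4.3), it follows that $|\langle\delta\gamma,\varphi_l/F\rangle|\le K^C(|\delta A|+|\delta R|)$. Integrating (5.4) along the segment between the two points, we find
$$\sigma|\delta\xi|\le K^C(|\delta A|+|\delta R|).$$
Since $\theta K^C\to0$ for every fixed $C$, this and (5.9) imply
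$$|\delta\Psi|^2=|\delta A|^2+|\delta R|^2-2\,\delta A\cdot\delta R\ge K^{-C}\sigma^2|\delta\xi|^2 .$$

Thus $\Psi$ is injective on the level set, and its inverse has Lipschitz constant at most $K^C/\sigma$. By (5.7), the image lies in a ball of $\mathbb R^{K'}$ of radius $K^C\sigma$. The measure in (5.6) is therefore at most $K^{CK}\lesssim1$.

*c) The Jacobian of $\Phi$ is large.* Let $\mathcal Z_S$ be the part of $\mathcal Z$ with a given support $S$. The equations $\psi_s=0$, $s\in S$, are the stationarity conditions for
$$\mu\mapsto\Big\langle\gamma_\xi,\ln\sum_{s\in S}\mu_se_s\Big\rangle-\sum_{s\in S}\mu_sa_s,\qquad\mu\in(0,\infty)^S .$$
This function has a negative definite Hessian. The equations thus have at most one solution, and by the implicit function theorem $\Phi$ extends from $\mathcal Z_S$ to a smooth map on an open set. We prove that on $\mathcal Z_S$

$$J\Phi:=\det(\Phi'\Phi'^{\,T})^{1/2}\gtrsim W .\tag{5.10}$$

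Fix a point of $\mathcal Z_S$, and denote derivatives in a direction $\dot\xi$ by dots. The vector $\dot\mu\in\mathbb R^S$ is uniquely determined by

$$\langle\dot\chi,e_s\rangle=0\quad(s\in S),\qquad\dot\chi=\frac{\dot F}{F^2}\,\gamma_\xi-\frac{\dot\gamma}{F},\qquad\dot F=\sum_{s\in S}\dot\mu_se_s .\tag{5.11}$$

Let $U\subset\mathcal E_{8L}$ be the span of the $e_j$ with $j\in S\cup B$. For $\varphi\in V$, (5.3) and (5.4) show that the linear form $\dot\xi\mapsto\langle\dot\gamma,\varphi/F\rangle$ has norm at least $\sigma\|\varphi\|/(cK^{3/2})$. For $\varphi\in U$, approximation by the polynomial of lemma 2(ii), together with (5.3), gives the lower bound $\sigma K^{-3}\|\varphi\|$. By duality, every linear functional $\Theta$ on $U$ can be written as
$$\Theta(\varphi)=\langle\dot\gamma,\varphi/F\rangle\quad\text{for some direction with}\quad|\dot\xi|\le K^3\sigma^{-1}\|\Theta\|\lesssim\|\Theta\| .$$

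Now prescribe $\dot\mu\in\mathbb R^S$ and a polynomial $Q$ that vanishes at all $y_s$, $s\in S$. Take
$$\Theta(\varphi):=\langle\gamma_\xi,\varphi\dot F/F^2\rangle-(Q(D)\varphi)(0).$$
For the resulting direction, $\langle\dot\chi,e_j\rangle=Q(y_j)$ for all $j\in S\cup B$. In particular (5.11) holds. So the prescribed $\dot\mu$ is the actual derivative, and $\dot\psi_j=Q(y_j)$ for $j\in B$. We make $|B|$ such choices.

Write $B_1=\{s_1,s_2,\dots\}$, and put
$$S_i:=(S\setminus B)\cup\{s_1,\dots,s_i\},\qquad\pi_i:=\prod_{r\in S_{i-1}}(y_{s_i}-y_r).$$
For each $i$, take $Q=0$, and let $\dot F$ be $\pi_i$ times the divided difference of $y\mapsto e_y$ on the knots of $S_i$. Then $\dot\mu_{s_i}=1$, $\dot\mu_{s_l}=0$ for $l>i$, and $|\dot\xi|\lesssim|\pi_i|$.

Write $B_0=\{j_1,j_2,\dots\}$. For each $i$, take $\dot\mu=0$ and
$$Q_i(y):=\prod_{r\in S\cup\{j_1,\dots,j_{i-1}\}}(y-y_r).$$
Lemma 2(i) gives $|\dot\xi|\lesssim1$.

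The images of these $|B|$ directions under $\Phi'$ form a triangular matrix. Its determinant has modulus
$$\prod_i|Q_i(y_{j_i})|=\Delta(B_0)\prod_{j\in B_0}\omega_j .$$
By Hadamard's inequality, this is at most $J\Phi$ times the product of the lengths of the directions. That product is $\lesssim\prod_i|\pi_i|=\prod_{s\in B_1}\omega_s/\Delta(B_1)$. This proves (5.10).

*d) Conclusion.* Apply the coarea formula ([18], 3.2.11) on each of the disjoint sets $\mathcal Z_S$, and add. By (5.10) and (5.6),
$$\int_{\mathcal Z}W\,d\xi\lesssim\sum_S\int_{\mathcal Z_S}J\Phi\,d\xi=\int_{\Xi'}\mathcal H^{K'}(\mathcal Z\cap\Phi^{-1}(t))\,dt\lesssim\operatorname{vol}(\Xi').$$
This is (5.5). ∎

## 6. NON-DEGENERACY OF THE MAXIMIZER

Put $r_j:=\min_{s\in S}|y_j-y_s|$. A *run* is a maximal set of consecutive indices in $S$. An index is *isolated* if it forms a run by itself, and *interior* if it differs from $1$ and $m$.

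**Theorem 3:** Assume (α), (β), data of type (E) or (Q), and $N\ge N_0$. For every $m\ge2$, with probability at least $1-1/N$, the data are regular and

i) $\hat p_s\ge N^{-C}$ for all $s\in S$;

ii) $\omega_s\ge N^{-C}h$ for all $s\in S$, and $\omega_s\ge N^{-C}$ for isolated $s$;

iii) $\psi_j\ge N^{-C}r_j^2$ for all $j$.

**Proof:** All events below are intersected with the event of regularity. Let $\kappa:=N^{-C_1}$, where $C_1\ge1$ will be fixed at the end. The constants hidden in $\lesssim$ do not depend on $C_1$. We exclude events of total probability $\lesssim\kappa$. Where no bound on a mass $\mu_s$ is mentioned, theorem 2 is used with $\tau_s=c$.

If $s\in S$ and $j\notin S$ are adjacent, a comparison of factors gives

$$2^{-K}h\,\omega_s\le\omega_j\le2^Kh\,\omega_s .\tag{6.1}$$

*a) Adjacent indices in $S$.* For $B=B_1=\{s,s+1\}$ we have $W=h/(\omega_s\omega_{s+1})$ and $\omega_s,\omega_{s+1}\le h$. Thus $W\ge1/h$, and theorem 2 gives

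$$\mathbb P(s,s+1\in S)\lesssim h .\tag{6.2}$$

If, in addition, one of $\mu_s,\mu_{s+1}$ is at most $\kappa$, the bound becomes $\kappa h$. The same holds if one of $\omega_s,\omega_{s+1}$ is at most $\kappa h$, since then $W\ge1/(\kappa h)$. We exclude these two events for all $s$.

*b) Isolated indices.* Let $s$ be isolated and $j$ adjacent to it. Put $h_s:=h$ if $s$ is interior and $h_s:=1$ otherwise, so that $\sum_sh_s\le3$. We claim that

$$\psi_j\lesssim h\,h_s\,\omega_s .\tag{6.3}$$

Write $\psi(y)=\tilde\psi(y)\prod_{r\in S}(y-y_r)$. Both $\tilde\psi$ and $\tilde\psi'$ are divided differences of $\psi$, so they are bounded by $c$. For interior $s$, the product has opposite signs at $y_{s-1}$ and $y_{s+1}$, while $\psi\ge0$ at both knots. Hence $\tilde\psi$ has a zero in $[y_{s-1},y_{s+1}]$. In all cases, therefore, $|\tilde\psi_j|\le ch_s$, and (6.3) follows from (6.1).

Take $B_1=\{s\}$ and $B_0=\{j\}$, so that $W=\omega_j/\omega_s\gtrsim h$. By theorem 2 and (6.3), the event that $s$ is isolated and one of
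$$\omega_s\le\kappa,\qquad\mu_s\le\kappa,\qquad\psi_j\le\kappa hh_s$$
holds has probability $\lesssim\kappa h_s$. We exclude these events for all $s$ and $j$. Together with (a), this gives (i) and (ii).

It also gives

$$\omega_j\ge2^{-K}\kappa r_j^2\qquad\text{for } j\notin S .\tag{6.4}$$

To see this, let $s\in S$ be nearest to $j$. Then $|y_j-y_r|\ge|y_s-y_r|/2$ for all $r\in S$. If $s$ is isolated, it follows that $\omega_j\ge2^{-K}r_j\omega_s$. Otherwise $\omega_j\ge2^{-K}r_j^2\omega_s/h$.

*c) Knots near the support.* Put $r_0:=\kappa^2$. Call the grid *fine* if $h<r_0/2$, and *coarse* otherwise. This step concerns fine grids only.

No run has three elements, since a middle one would have $\omega_s\le h^2<\kappa h$. By (6.2) we may exclude the runs $\{1,2\}$ and $\{m-1,m\}$.

For a run $B_1=\{s,s+1\}$ of interior indices, take $B_0=\{s-1,s+2\}$. Then $W\gtrsim h^4$ by (6.1). The third difference of $\psi$ on these four knots equals $\psi_{s+2}-\psi_{s-1}$, so this number has modulus at most $ch^3$. Hence the condition $\min(\psi_{s-1},\psi_{s+2})\le\kappa h^2$ confines $(\psi_{s-1},\psi_{s+2})$ to a set of area at most $c\kappa h^5$. By theorem 2 the event has probability $\lesssim\kappa h$. We exclude it for all $s$.

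We now have

$$\psi_j\ge\kappa r_j^2/4\qquad\text{whenever } r_j<r_0 .\tag{6.5}$$

Indeed, at both neighbours of an interior run, $\psi$ is at least $\kappa h^2$. So $\psi''\ge\kappa$ at some point within $h$ of the run. By (2.4), $\psi''\ge\kappa/2$ within distance $r_0$ of the run. At the $t$-th knot beyond the run, with $th<r_0$, summation of second differences gives
$$\psi_j\ge\kappa h^2\big(t+t(t-1)/4\big)\ge\kappa t^2h^2/4 .$$
If the run is $\{1\}$, then $\psi_2\ge\kappa h$ by (b). Hence $\psi'\ge\kappa/2$ on $[y_1,y_1+r_0]$, which again gives (6.5). The run $\{m\}$ is treated in the same way.

*d) The other knots.* On a coarse grid, call every $j\notin S$ *critical*. On a fine grid, call $j$ critical if $r_j\ge r_0/2$ and $\psi_j$ does not exceed the values at the adjacent knots. We exclude the event that (6.4) holds and some critical $j$ has $\psi_j\le\kappa^{15}$.

To bound its probability, fix for each $j$ an adjacent index $j'$, and take $B=\{j,j'\}$. If $j'\in S$, which requires a coarse grid, then $W\gtrsim h$. If $j'\notin S$, then $r_{j'}\ge r_j/2\ge r_0/4$, and (6.4) gives $W=h\,\omega_j\omega_{j'}\gtrsim h\kappa^{10}$.

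On a coarse grid, theorem 2 gives probability $\lesssim\kappa^5/h$ for each $j$. The sum over $j$ is $\lesssim\kappa^5/h^2\le4\kappa$.

On a fine grid, $0\le\psi_{j'}-\psi_j\le chh_j$. For interior $j$ this holds because the difference is at most the second difference of $\psi$ at $j$. Theorem 2 now gives probability $\lesssim\kappa^5h_j$, and the sum over $j$ is $\lesssim\kappa^5$.

On a coarse grid we have thus obtained $\psi_j\ge\kappa^{15}$ for all $j\notin S$. On a fine grid, let $j$ minimize $\psi_j$ among the indices with $r_j\ge r_0/2$, if there are any. Either $j$ is critical, or it has a neighbour outside this set. In the second case $r_j<r_0$, and (6.5) gives $\psi_j\ge\kappa r_0^2/16\ge\kappa^{15}$. In all cases, using (6.5) for the remaining indices,
$$\psi_j\ge\kappa^{15}r_j^2\quad\text{for every } j .$$

Finally choose $C_1$ so large that the excluded events have total probability at most $1/(2N)$, and use lemma 3. ∎

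## 7. ON THE CONVERGENCE OF THE DISCRETE CASE

Let $I(\hat p,p):=\sum_j\hat p_j\ln(\hat p_j/p_j)$. We can now prove the main result.

**Theorem 4:** Assume (α) and (β), and let the data be of type (E) or (Q). There are an absolute constant $C$ and a number $N_0=N_0(u,b,g_-,g_+)$ such that the following holds for all $N\ge N_0$ and $m\ge2$, with probability at least $1-1/N$.

i) The maximizer $\hat p$ is unique. For every positive probability vector $p^0$ and all $n\ge0$,
$$\tfrac12\|p^n-\hat p\|_1^2\le I(\hat p,p^n)\le\exp\Big(I(\hat p,p^0)-\frac{n}{N^Cm^2}\Big).$$

ii) The rate of convergence satisfies $1-\varrho\ge N^{-C}m^{-2}$.

**Addendum:** For any data, if $S$ contains an interior index, then $1-\varrho\le c\,m^{-2}$.

**Corollary:** On the event of theorem 4, the uniform starting vector gives $\|p^n-\hat p\|_1\le\eta$ for all $n\ge N^Cm^2\ln(2m/\eta^2)$. In particular, take (Q) with $d=m$ and $\varepsilon=m^{-t}$, where $t>0$ is fixed and $m$ is large. Then the number of steps is polynomial in $m$ and $\ln(1/\eta)$.

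The corollary applies also to the right-hand sides of theorem 1(ii), which need exponentially many steps when $\varepsilon=0$.

**Proof:** We work on the event of theorem 3. Let $\Gamma(p):=\Lambda(\hat p)-\Lambda(p)$ and $z:=F_p/F$. Since $\langle\gamma,1-z\rangle=\int\psi/a\,dp$,

$$\Gamma(p)=\int\frac{\psi}{a}\,dp+\langle\gamma,z-1-\ln z\rangle\ \ge\ \frac1c\Big(\int\psi\,dp+\langle\gamma,(F_p-F)^2\rangle\Big).\tag{7.1}$$

Write $\Gamma=\Gamma(p)$. Theorem 3(iii) and the Cauchy–Schwarz inequality give

$$\sum_{j\notin S}p_j\lesssim m^2\Gamma,\qquad\sum_jp_jr_j\lesssim\Gamma^{1/2}.\tag{7.2}$$

Let $\ell_s$, $s\in S$, be the Lagrange polynomials for the knots of $S$, and put
$$\alpha_s:=\frac{p_s-\hat p_s}{a_s}+\sum_{j\notin S}\frac{p_j}{a_j}\ell_s(y_j),\qquad\varphi:=\sum_{s\in S}\alpha_se_s .$$
For $j\notin S$, the interpolation error $e_j-\sum_s\ell_s(y_j)e_s$ has norm at most $c\,\omega_j\le c\,r_j$. Hence $\|F_p-F-\varphi\|\lesssim\Gamma^{1/2}$ by (7.2). With (7.1) and (4.1) we obtain $\|\varphi\|\lesssim\Gamma^{1/2}$.

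For arbitrary coefficients $\alpha_s$, lemma 2(i) and theorem 3(ii) give

$$|\alpha_s|=|(\ell_s(D)\varphi)(0)|\lesssim\|\varphi\|/\omega_s\lesssim m\|\varphi\| .\tag{7.3}$$

Moreover $\|\ell_s'\|\le K/\omega_s$. Comparison with the nearest knot of $S$ shows that $|\ell_s(y_j)|\le1+Kr_j/\omega_s\lesssim mr_j$ for $j\notin S$. The definition of $\alpha_s$, together with (7.2) and (7.3), now yields $|p_s-\hat p_s|\lesssim m\Gamma^{1/2}$. Altogether,

$$\sum_{s\in S}(p_s-\hat p_s)^2+\sum_{j\notin S}p_j\lesssim m^2\,\Gamma(p).\tag{7.4}$$

From $\ln t\le t-1$ we have
$$I(\hat p,p)\le\sum_{s\in S}\frac{(p_s-\hat p_s)^2}{p_s}+\sum_{j\notin S}p_j .$$
If $p_s\ge\hat p_s/2$ for all $s\in S$, then theorem 3(i) and (7.4) give $I(\hat p,p)\lesssim m^2\Gamma(p)$. Otherwise the same two statements give $1\lesssim m^2\Gamma(p)$. Thus
$$\Gamma(p)\ge\vartheta\min\{I(\hat p,p),1\},\qquad\vartheta:=N^{-C}m^{-2}.$$

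Put $I_n:=I(\hat p,p^n)$. Lemma 1 with $p'=\hat p=G(\hat p)$ gives
$$I_n-I_{n+1}\ge\Gamma(p^n)\ge\vartheta\min\{I_n,1\}.$$
Let $\Upsilon(t):=\ln t$ for $t\le1$ and $\Upsilon(t):=t-1$ for $t\ge1$. This function is concave with derivative $1/\min\{t,1\}$. Hence $\Upsilon(I_{n+1})\le\Upsilon(I_n)-\vartheta$ as long as $I_n>0$. Since $\ln t\le\Upsilon(t)\le t$, we get $\ln I_n\le I_0-n\vartheta$. With Pinsker's inequality this proves (i). The corollary follows because $I_0\le\ln m$ for the uniform vector.

For (ii) we use (2.3). Theorem 3(iii) gives $\psi_j/a_j\gtrsim h^2$ for $j\notin S$. By (4.1) and (7.3), $z^THz\gtrsim h^2\max_s z_s^2$ for $z\in\mathbb R^S$. By theorem 3(i), $\sum_s z_s^2/\hat p_s\lesssim\max_s z_s^2$. Hence $\lambda_1\gtrsim h^2$.

For the addendum, let $s\in S$ be interior. If $s$ is isolated, then $\psi_{s-1}+\psi_{s+1}$ is a second difference of $\psi$, so it is at most $ch^2$. If a neighbour $s'$ lies in $S$, the vector with $z_s=1$, $z_{s'}=-1$ and all other entries zero gives $\lambda_1\le ch^2$. ∎

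**Remark:** The factor $N^C$ cannot be replaced by $N^{o(1)}$. Take (E) with $m=\lfloor\ln N/(30\ln\ln N)\rfloor$ and $g=uF_{p^*}$, where $p^*$ is uniform. With probability tending to 1, the empirical distribution function lies within $N^{-1/3}$ of the true one. Since $\Lambda(\hat p)\ge\Lambda(p^*)$, we then have
$$\int_0^1(F-F_{p^*})^2dx\le c\int_0^1g\ln(F_{p^*}/F)\,dx\le cN^{-1/3}.$$
Apply lemma 2(i) with $n=m$, and extract the coefficients as in (7.3), using all $m$ knots. This gives $|\hat p_j-p_j^*|\le m^{4m}N^{-1/6}<1/m$, so all components of $\hat p$ are positive. The proof of theorem 1(i) uses nothing more, and it gives $1-\varrho\le N^{-1/30}m^{-2}$ for large $N$.

## 8. ON THE CONVERGENCE OF THE CONTINUOUS CASE

The estimates of theorem 3 are uniform in $m$. We may therefore remove the discretization of the unknown, while the data remain of type (E) or (Q). Let $W_1$ denote the Wasserstein distance of order one.

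**Theorem 5:** Assume (α) and (β), and let $N\ge N_0$. With probability at least $1-1/N$ the following hold, with an absolute constant $C$.

i) $\Lambda$ has exactly one maximizer $\hat p$ among the probability measures on $[0,1]$. It consists of $O(\ln N/\ln\ln N)$ atoms, whose masses and mutual distances are at least $N^{-C}$. If $r(y)$ is the distance from $y$ to the nearest atom, then $1-T(\hat p)(y)\ge N^{-C}r(y)^2$.

ii) $W_1(p,\hat p)^2\le N^C\big(\Lambda(\hat p)-\Lambda(p)\big)$ for every probability measure $p$ on $[0,1]$.

iii) For every positive continuous starting density $p^0$ and all $n\ge1$,
$$W_1(p^n,\hat p)^2\le N^C\,\frac{1+\ln(n/\min p^0)}{n}.$$

**Proof:** For each $m$, the event of theorem 3 has probability at least $1-1/N$. With at least the same probability, it occurs for infinitely many $m$. Fix such data.

For large $m$ in this sequence, the runs have at most two elements, by theorem 3(ii). Along a subsequence, the number of runs is constant and their positions and masses converge. Call the limiting measure $\hat p$. It has fewer than $4L$ atoms, each of mass at least $N^{-C}$. By theorem 3(ii), the product of the distances from any atom to the others is at least $N^{-C}$, and so is each single distance.

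The functions $F$ and $\psi$ converge uniformly to those belonging to $\hat p$. Theorem 3(iii) gives $\psi(y)\ge N^{-C}r(y)^2$ in the limit. Formula (7.1) holds for every probability measure $p$, and it shows that $\hat p$ is a maximizer.

Let $\bar p$ arise from $p$ by moving each point to a nearest atom of $\hat p$. By (7.1),
$$W_1(p,\bar p)+\|F_p-F_{\bar p}\|\le c\int r\,dp\lesssim\Gamma(p)^{1/2}.$$
Since $F_{\bar p}-F\in\mathcal E_K$, (7.1) and (4.1) give $\|F_{\bar p}-F\|\lesssim\Gamma(p)^{1/2}$. Extracting coefficients as in (7.3), with the lower bound on the products of distances, we get $\|\bar p-\hat p\|_1\lesssim\Gamma(p)^{1/2}$. This proves (ii), and with it the uniqueness in (i).

For (iii), spread each atom of $\hat p$ uniformly over a subinterval of $[0,1]$ of length $1/n$ that contains it. The resulting density $p'$ satisfies $\Lambda(p')\ge\Lambda(\hat p)-c/n$, and $G(p')$ has density at most $cn$. Sum the first inequality of lemma 1 over $p=p^0,\dots,p^{n-1}$, and use the second. Since relative entropy is non-negative,
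$$n\big(\Lambda(p')-\Lambda(p^n)\big)\le\int\ln\frac{p^n}{p^0}\,dG(p')\le\int\ln\frac{G(p')}{p^0}\,dG(p')\le\ln\frac{cn}{\min p^0}.$$
Now (iii) follows from (ii). ∎

**Remarks:**

i) We have not tried to optimize $C$ or $N_0$. The values given by the proofs are far too large to predict iteration counts in practice.

ii) Inequality (5.8) uses the identity $De_y=ye_y$, and hence the form (α) of the kernel. Other smooth kernels, unbounded intervals and several dimensions are not covered. Neither is the kernel of the second numerical example in [6], which suggested the question.
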